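# On the Limits of Sparse and Shallow Simulations of Threshold Circuits with Low Entropy

Claude

*Autonomous unpublished manuscript*

**Uchizawa, Douglas, and Maass showed that a polynomial size threshold circuit whose states have entropy $O(\log n)$ can be rebuilt, in polynomial size, so that only $O(\log n)$ gates fire, or so that its depth is 3. We prove lower bounds for both simulations. We construct such a circuit, with polynomially bounded weights, for which every equivalent polynomial size threshold circuit fires $\Omega(\log n/\log\log n)$ gates on some input, whatever its depth and weights. For the same circuit, every equivalent threshold circuit of depth 2 with polynomially bounded first-layer weights has size $n^{\Omega(\log n/\log\log n)}$, even if the weights of its output gate are arbitrary. For the simulation of circuits with polynomially bounded weights, the first bound is optimal up to a constant factor and the second up to a constant factor in the exponent. Neither bound follows from sign rank or from the absence of large monochromatic rectangles. Instead we repeatedly rearrange a distribution of inputs, and show that a quantity attached to the simulating circuit increases more often than its range permits.**

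## 1 Introduction

A spike is expensive, and a cortical network can afford to have only a small fraction of its neurons active at once (Lennie, 2003). Uchizawa, Douglas, and Maass (2006) turned this constraint into a complexity measure for threshold circuits, the energy, which counts the gates that output 1. They related it to a second measure, the entropy of the states of a circuit. Their theorem 1 converts any polynomial size circuit of entropy $O(\log n)$ into a polynomial size circuit of energy $O(\log n)$. Their theorem 2 converts it into a polynomial size circuit of depth 3.

How far can these conversions be improved? The counting bound of Uchizawa et al. (2006) says that energy is at least entropy divided by the logarithm of the size. In the present range this is a constant. It leaves open that constant energy is always enough, and it says nothing about depth 2.

Later work has produced many lower bounds for sparse or shallow circuits. Uchizawa and Takimoto (2008) and Uchizawa and Abe (2023) treat circuits in which both energy and depth are limited. Maniwa, Oki, Suzuki, Uchizawa, and Zhou (2018) separate energy one from energy two. Decision lists and trees with threshold tests have been bounded through monochromatic rectangles (Turán & Vatan, 1997; Chattopadhyay, Mahajan, Mande, & Saurabh, 2019) and through sign rank (Uchizawa & Takimoto, 2011). Sign rank is also the standard tool for depth 2 with small first-layer weights (Forster et al., 2001; Chattopadhyay & Mande, 2018; Bun & Juvekar, 2026). But a function with a circuit of low entropy has large monochromatic rectangles and small sign rank (see remark 1). Our question therefore needs another method.

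In section 2 we define a function whose computation follows one of polynomially many pathways through a tree. In section 3 we prove that polynomial size circuits need maximal energy $\Omega(\log n/\log\log n)$ for this function, with no restriction on depth or weights. So the bound of Uchizawa et al. on maximal energy can be improved by at most a factor $O(\log\log n)$. In section 4 we prove that the function needs size $n^{\Omega(\log n/\log\log n)}$ in depth 2 if the first-layer weights are polynomially bounded. These two lower bounds are our main results. In section 5 we check that both are attained by a general simulation when the given circuit has polynomially bounded weights. Section 6 lists the cases that our proofs do not cover.

## 2 Definitions

A threshold gate outputs 1 if a weighted sum of its inputs is at least its threshold, and 0 otherwise. All circuits are feedforward and have inputs in $\{0,1\}^n$. We write $size(C)$ for the number of gates of $C$, and $EC_{\max}(C)$ for the largest number of gates that output 1 on one input. The entropy $H_{\max}(C)$ is the logarithm of the number of different vectors of gate outputs that occur. *Polynomial weights* are integers of absolute value $n^{O(1)}$.

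A *test* is an inequality $\ell(x)\ge0$ with $\ell$ affine. A *threshold decision tree* has a test at each internal node. A *threshold decision list* is a sequence of tests, each with an output value, of which the last is always true. The first true test determines the output, and its position is the *index* of the input.

Logarithms are to base 2. We write $H(\cdot)$ for Shannon entropy, $I(\cdot\,;\cdot)$ for mutual information, and $D(\cdot\|\cdot)$ for relative entropy. The *range* of a real function is its maximum minus its minimum.

Our construction depends on an integer $\lambda$, which is assumed throughout to be sufficiently large. Set

$$\rho=2^\lambda,\quad k=\rho^4,\quad m=\lambda^6,\quad h=2\left\lfloor\frac{\lambda}{2\log\lambda}\right\rfloor,\quad K=\rho^{12},\quad M=200K^3 .$$

A *counter* $c$ is a block of $k(\rho-1)$ input bits. Its value $A_c$ is the number of 1's among them. It is *on* if

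$$A_c>\theta:=\frac{k(\rho-1)}2+\frac{k\rho}{256},$$

and *off* otherwise.

Take a complete tree of height $h$ in which the children of each internal node are numbered $0,\dots,m$. The internal nodes lie on levels $1,\dots,h$, with the root on level 1. Each internal node has its own $7m$ counters. They form seven *groups*, indexed by $\mathbb Z_7$, and within a group they are numbered $1,\dots,m$. A group is on if at least one of its counters is on.

Group $g$ *beats* group $g'$ if $g-g'\in\{1,2,4\}$. This is the Paley tournament. Every nonzero residue is a difference of two elements of $\{1,2,4\}$, so any two groups are both beaten by some third group. A group is the *leader* of its node if it is on and beats every other group of the node that is on. A node with a leader selects child $i$, where $i$ is the number of the first counter of the leader that is on. A node without a leader selects child 0. The selections determine the *path* of the input from the root to a leaf.

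The input also contains two strings $a,b\in G^M$, where $G=\mathbb Z_2^{38\lambda}$. Give the leaves of the tree distinct names in $G$. Let $J(x)$ be the largest $i$ such that $a_i\oplus b_i$ is the name of the leaf reached by $x$, with $J(x)=0$ if there is none.

**Definition 1.** If the path of $x$ selects the children $i_1,\dots,i_h$, then

$$f(x)=i_1+\dots+i_h+J(x)\pmod 2 .$$

Since $(m+1)^h\le2\rho^6$, the counters contain $n_0\le14\rho^{11}$ bits. The input length is $n=\rho^{36+o(1)}$, so

$$\lambda=\Theta(\log n),\qquad h=\Theta(\log n/\log\log n). \tag{2.1}$$

Other input lengths are obtained by adding unused variables.

A threshold decision tree computes $f$ as follows. At each node of the path, it finds in each group the first counter that is on, if there is one. It then determines $J(x)$ by testing the $M|G|$ possible matching pairs $(a_i,b_i)$ in decreasing order of $i$. All tests have weights in $\{-1,0,1\}$, and there are at most $(m+1)^{7h}(M|G|+1)=n^{O(1)}$ leaves.

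Lemma 5 of Uchizawa et al. (2006) turns a threshold decision tree into a circuit with one gate for each test and an output gate. The gate for a test fires exactly when that test is reached and true. This construction preserves polynomial weights, and the leaf reached determines the state of the circuit. Hence *$f$ has a polynomial size circuit with polynomial weights and entropy $O(\log n)$.*

## 3 A Lower Bound for the Energy of Simulating Circuits

**Theorem 1.** *The function $f$ is computed by a polynomial size threshold circuit $C$ with polynomial weights and $H_{\max}(C)=O(\log n)$. Every threshold circuit $C'$ that computes $f$, of any depth and with any real weights, satisfies*

$$EC_{\max}(C')\cdot\log\bigl(n\cdot size(C')\bigr)=\Omega\!\left(\frac{\log^2n}{\log\log n}\right). \tag{3.1}$$

*In particular, if $C'$ has polynomial size, then $EC_{\max}(C')=\Omega(\log n/\log\log n)$.*

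**Remark 1.** By lemma 1 of Uchizawa et al. (2006), a circuit $C$ yields a threshold decision tree with $L\le2^{H_{\max}(C)}$ leaves. Split the variables into two sets in any way. The function then has sign rank at most $L$: if $P_0,P_1$ represent the two subtrees by their signs and the form $\ell$ at the root is chosen to be nowhere zero, use $P_0+2^{\Lambda\ell}P_1$ with large $\Lambda$ (compare Hansen & Podolskii, 2015). Under every product distribution the function also has a monochromatic rectangle whose sides have measure at least $1/L$. Indeed, for any $p\in(0,1)$, a test is true on a subrectangle with relative sides at least $p$ or false on one with relative sides at least $1-p$. Take $p$ to be the fraction of leaves in the true subtree, and recurse.

**Proof of Theorem 1.** The proof consists of lemmas 1 to 6. Lemma 1 replaces $C'$ by a threshold decision list. Lemma 2 shows that one portion of a random input can be made to share little information with the rest, at almost no increase in the expected index.

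We use this freedom to steer the counters. In lemma 4 we turn on a new leader at some node, which switches the path and changes the value of $f$. This forces the expected index down. The counters of former leaders must be turned off before they fill the node. Lemma 3 shows that this can be done at all but fewer than half of the nodes on the path. By lemma 5, the remaining nodes suffice to run the path like an odometer for $\rho^{h/2}$ switches. Lemma 6 concludes that the index must have a large range.

The first lemma rests on the decomposition of a threshold test into exact tests by Hansen and Podolskii (2010). Dahiya, Vignesh, Mahajan, and Sreenivasaiah (2023) give a related conversion of trees into lists of exact tests. We use the lemma only as a tool and claim no novelty for it.

**Lemma 1.** *A threshold circuit of size $s$ and maximal energy $e$ is equivalent to a threshold decision list of length $(sn)^{O(e)}$.*

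**Proof.** Consider a test $\ell\ge0$. We may assume that its coefficients are integers of absolute value less than $2^\beta$, where $\beta=O(n\log n)$ (Muroga, 1971). Obtain $\ell_i$ by dividing all coefficients, including the constant, by $2^i$ and rounding down. Then

$$\ell_0=\ell,\qquad \ell_\beta\le0,\qquad 2\ell_{i+1}\le\ell_i\le2\ell_{i+1}+n+1 .$$

List the forms $\ell_i-c$ for $i=\beta,\dots,0$ and, within each $i$, for $c=n,\dots,0$. There are $R=(\beta+1)(n+1)$ of them. Some listed form is nonnegative at $x$ if and only if $\ell(x)\ge0$. Moreover, the first listed form that is nonnegative at $x$ is zero at $x$.

We construct by induction on $e$ a list of length at most $(sR+1)^e$ that agrees with the circuit on all inputs on which at most $e$ gates fire. For $e=0$ a constant suffices.

For $e>0$, go through the gates in topological order. For the current gate, let $\ell\ge0$ be its test when all earlier gates output 0. Fix those outputs to 0 and its own output to 1, and take a list for the remaining circuit with parameter $e-1$. For each of the $R$ forms $\varphi$ derived from $\ell$, append a copy of that list in which each test $\psi\ge0$ is replaced by $\psi+\Lambda\varphi\ge0$. For large $\Lambda$, all tests in this copy are false when $\varphi\le-1$, and they are unchanged when $\varphi=0$. Thus the first copy that responds belongs to the first gate that fires, and it gives the correct output. One last entry handles inputs on which no gate fires. ∎

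We fix four more parameters:

$$q=h/2,\qquad t=h\lambda/8,\qquad d=24\lambda,\qquad \eta=\rho^{-5}.$$

**Definition 2.** A real function $\Phi$ on the inputs is *resamplable* if the following holds for every splitting $x=(U,V)$ of the variables and every distribution of $x$. There is a distribution with the same marginals for $U$ and for $V$ under which $I(U;V)\le t$ and under which $E\Phi$ has decreased by at most $\eta$.

**Lemma 2.** *Consider a threshold decision list of length $N\le\rho^{h/20}$. Every nonincreasing function $\Phi$ of its index with range at most $N$ is resamplable.*

**Proof.** Condition on the index being $i$, and write the $i$th test as $\varphi(U)\ge\psi(V)$. This inequality holds with probability 1, so each quantile of $\varphi(U)$ is at least the corresponding quantile of $\psi(V)$.

Put $Q=N/\eta$. Cut the conditional distribution of $U$ into $Q$ pieces of equal mass in increasing order of $\varphi$, splitting atoms if necessary. Do the same for $V$ and $\psi$. For $j<Q$, couple piece $j+1$ of $U$ independently with piece $j$ of $V$. Couple the two remaining pieces independently as well. The marginals are preserved. With probability at least $1-1/Q$ the $i$th test is still true, and then the new index is at most $i$.

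Doing this for every $i$ lowers $E\Phi$ by at most $N/Q=\eta$. The new distribution is a mixture of at most $NQ$ product distributions. Hence $I(U;V)\le\log(NQ)\le h\lambda/10+5\lambda\le t$. ∎

From now on we regard each counter as a sum of $k$ *digits* in $\{0,\dots,\rho-1\}$. The digit $z$ is written as $1^z0^{\rho-1-z}$, and we use only inputs of this form. Let $X_p$ consist of the $p$th digits of all counters. We call $X_1,\dots,X_k,a,b$ the *parts* of the input.

A random input is *$d$-dense* if each part has probabilities at most $2^d$ times those of the uniform distribution. The parts may depend on each other arbitrarily. In a $d$-dense input, any set of $u$ digits of one part has entropy at least $u\lambda-d$, even given the other digits of that part.

A *rearrangement* of a random input $x$ is a random input $x'$, jointly distributed with $x$, in which each part has the same distribution as in $x$. If we rearrange the conditional distribution on some event and do nothing outside that event, the result is again a rearrangement.

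Let $\Phi$ be resamplable, and let $\omega$ be a random variable with finitely many values that is jointly distributed with $x=(U,V)$. To *resample $U$ given $\omega$*, apply definition 2 for each value of $\omega$. Keep $V$, and use fresh randomness to draw $U'$ from the new conditional distribution given $V$ and $\omega$. Then $(U',\omega)$ has the distribution of $(U,\omega)$, and

$$I(U';U\mid\omega)\le I(U';V\mid\omega)\le t,\qquad E\Phi(U',V)\ge E\Phi(U,V)-\eta. \tag{3.2}$$

In our applications $U$ lies within one part and $\omega$ contains the remainder of that part. The result is then a rearrangement.

To steer a coordinate $\xi$ of $U$, we put $\xi+\sigma$ into $\omega$, where $\sigma$ is an auxiliary variable. Then $E[(\xi+\sigma)(\xi'-\xi)]=0$ and $E\xi'^2=E\xi^2$. Therefore

$$E[\sigma(\xi'-\xi)]=\tfrac12E[(\xi'-\xi)^2]. \tag{3.3}$$

So if the coordinate moves at all, its movement is positively correlated with $\sigma$.

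Call a node *clean* if all its counters are off. In a node with a leader, a counter is *stale* if it is on and does not belong to the leader. The *load* of a node is the sum of $A_c-\theta+\rho$ over its counters that are on.

**Lemma 3.** *Let $\Phi$ be resamplable, and let $x$ be a $d$-dense random input with a constant path. Fix $q$ nodes of this path and two counters $c_j,\bar c_j$ in the $j$th of them. Suppose that these counters are always stale and that these nodes always have load at most $2m\rho^2$. Then there is a rearrangement $x'$ with $E\Phi(x')\ge E\Phi(x)-1/\rho$ that changes only these counters, increases no load, and turns at least one of these counters off with probability at least $1/2$.*

**Proof.** Choose $\sigma\in\{0,\dots,\rho-1\}^q$ uniformly and independently of $x$. Call an outcome *running* as long as all $2q$ counters are on. For $p=1,\dots,k$, stop if the running outcomes have probability less than $1/2$. Otherwise perform the following step on the running outcomes.

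Let $\xi_j,\bar\xi_j$ be the $p$th digits of $c_j,\bar c_j$. Resample $(\xi,\bar\xi)$ given the variable $\omega$ that consists of $\xi+\bar\xi$, $\xi+\sigma$, and all other digits of $X_p$.

Each sum $A_{c_j}+A_{\bar c_j}$ stays fixed. A counter that turns off ends above $\theta-\rho$, and its partner stays on. The term $\rho$ that disappears from the load pays for this overshoot. Hence no load increases, and no counter ever moves more than $2m\rho^2$ from its initial value.

Earlier steps have changed neither $X_p$ nor $\sigma$. Conditioned on running, $(X_p,\sigma)$ therefore has probabilities at most $2^{d+1}$ times the uniform ones. The two sums in $\omega$ take at most $(2\rho)^{2q}$ values. Since $\xi$ and $\omega$ determine $\bar\xi$ and $\sigma$, we have under this conditioning

$$H(\xi\mid\omega)\ge3q\lambda-(d+1)-2q(\lambda+1).$$

Recall that $t=q\lambda/4$. By equation 3.2,

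$$H(\xi'\mid\xi,\omega)\ge q(\lambda-2)-d-1-t\ge q\lambda/2+1 .$$

Fano's inequality gives $\Pr[\xi'\ne\xi]\ge1/2$. By equation 3.3, the step raises the expectation of $\sum_j\sigma_jA_{c_j}$ by at least $1/4$ conditioned on running, and so by at least $1/8$ overall.

The total increase is at most $q\rho\cdot2m\rho^2<k/8$. Hence the procedure stops before all $k$ steps have been performed. The loss in $E\Phi$ is at most $k\eta=1/\rho$. ∎

Turning off stale counters changes neither the leaders nor the path. The next operation changes the path.

**Lemma 4.** *Let $\Phi$ be resamplable, and let $x$ be a $d$-dense random input for which the path and the value $f(x)$ are constant. Let $v$ be an internal node of this path. Let $g$ be a group of $v$ that is always off and always beats all groups of $v$ that are on. Then there are a rearrangement $x'$ and an event $\mathcal S$ of probability $\alpha\ge1/4$ with the following properties.*

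*(a) On the old path, only counters of the group $g$ of $v$ change. They end with values at most $\theta+\rho$, and outside $\mathcal S$ they remain off.*

*(b) On $\mathcal S$, the group $g$ is the leader of $v$, and all internal nodes below $v$ on the new path are clean.*

*(c) On $\mathcal S$, we have $J(x')=0$ and $f(x')\ne f(x)$.*

*(d) $H(a',b')\ge2M\log|G|-2d-t$.*

*(e) $E\Phi(x')\ge E\Phi(x)-3/\rho$.*

**Proof.** The *branch* $i$ starts at child $i$ of $v$ and then always takes child 0. Call $i\in\{1,\dots,m\}$ a *candidate* if it is not the child now selected by $v$, and if following branch $i$ with $J=0$ would change the value of $f$. There are at least $m/2-1$ candidates. We first make most of their branches usable and then switch to one of them.

*Preparing the branches.* Let $F$ be the set of all counters at nodes of candidate branches. For $p=1,\dots,k$, resample the digits of $X_p$ that belong to $F$, given the other digits of $X_p$. By equation 3.2, the new digits have entropy at least $|F|\lambda-d-t$, given the digits drawn in earlier steps. Thus the digits of $F$ end with relative entropy at most $k(d+t)$ from the uniform distribution. Next resample $a$ with no conditioning. This gives property d, since $a$ and $b$ will not change again.

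For any distribution $\pi$ and any function $Y$, Jensen's inequality gives

$$E_\pi Y\le D(\pi\|\mathrm{unif})+\log E_{\mathrm{unif}}2^Y. \tag{3.4}$$

Under the uniform distribution the counters are independent. By Hoeffding's inequality, each is on with probability at most $2^{-2\kappa k}$, where $\kappa=2^{-16}$. Let $N_1$ be the number of counters of $F$ that are on. Then

$$E_{\mathrm{unif}}2^{\kappa kN_1}\le(1+2^{-\kappa k})^{|F|}\le2,$$

and equation 3.4 gives $EN_1=O(d+t)$ after the resampling.

Let $N_2$ be the number of positions at which $a\oplus b$ names the leaf of a candidate branch. Then $E_{\mathrm{unif}}2^{N_2}\le(1+m/|G|)^M\le2$, so $EN_2=O(d+t)$ as well.

Call a candidate *bad* if a counter on its branch is on or if its leaf is named in $a\oplus b$. The expected number of bad candidates is $O(\lambda^2)$. There are at least $\lambda^3/3$ disjoint sets of $u:=\lambda^3$ candidates. Hence some fixed set $O$ of $u$ candidates contains no bad candidate with probability at least $1/2$. We condition on this event. The resulting input is $(d+1)$-dense.

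*Switching.* Identify $O$ with the corresponding counters of the group $g$ of $v$. Choose $\sigma\in\{0,1\}^O$ uniformly and independently. Call an outcome *running* as long as all counters in $O$ are off. For $p=1,\dots,k$, stop if the running outcomes have probability less than $1/2$. Otherwise perform the following step on the running outcomes.

Write the $p$th digit of $c\in O$ as $(\rho/2)\xi_c+r_c$, with $\xi_c\in\{0,1\}$ and $0\le r_c<\rho/2$. Resample these digits given the variable $\omega$ that consists of $\xi+\sigma$, the remainders $r_c$, and all other digits of $X_p$.

As in lemma 3, conditioned on running we have

$$H(\xi'\mid\xi,\omega)\ge2u-(d+2)-u\log3-t\ge0.4u .$$

The binary entropy of $1/16$ is less than $0.4$. By subadditivity and concavity of entropy, $\xi'$ and $\xi$ differ in at least $u/16$ coordinates on average. By equation 3.3, the step raises $E\sum_{c\in O}\sigma_cA_c$ by at least

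$$\frac12\cdot\frac\rho2\cdot\frac12\cdot\frac u{16}=\frac{u\rho}{128}.$$

We now bound the total increase. Before the first step, the digits of $O$ in any one part have relative entropies from uniform that sum to at most $d+1$. By the inequalities of Pinsker and Cauchy–Schwarz, their expected sum is at least $u(\rho-1)/2-\rho\sqrt{u(d+1)}$. Since $d=o(u)$, we start with

$$E\sum_{c\in O}\sigma_cA_c\ge\frac u2\cdot\frac{k(\rho-1)}2-o(uk\rho).$$

No counter in $O$ ever exceeds $\theta+\rho$, so this expectation never exceeds $(u/2)(\theta+\rho)$. The total increase is thus at most $(1/512+o(1))uk\rho$, and the procedure stops before all $k$ steps have been performed.

Let $\mathcal S$ be the event that $O$ contained no bad candidate and that a counter in $O$ has turned on. It has probability at least $1/4$, and properties a to c hold by construction. We have resampled at most $2k+1$ times, which gives property e. ∎

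Call a level *blocked* if the node of the path on that level has at least two stale counters. Suppose that a node on an unblocked level is clean or has a leader. Then at most two of its groups are on, so it has a group $g$ as required in lemma 4.

We always switch as far down the path as possible, subject to a limit that keeps the loads small. The following definition records such a sequence of switches.

**Definition 3.** Consider a sequence $(j_1,B_1),\dots,(j_T,B_T)$ of levels $j_\tau$ and sets of levels $B_\tau$. We call its $\tau$th entry a switch on level $j_\tau$. The *age* of level $j$ after the sequence is the number of switches on level $j$ since the last switch on a smaller level, or since the beginning if there was none. A set $B$ is *admissible* after the sequence if

$$B\subseteq\{j\in B_T:j<j_T\}\cup\{j_T\}.$$

For $T=0$ only the empty set is admissible. The sequence is a *record* if, for each $\tau$ and with reference to the preceding entries:

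- $B_\tau$ is admissible and $|B_\tau|<q$;
- $j_\tau$ is the largest level outside $B_\tau$ whose age is less than $\rho$.

The vector of ages lies in $\{0,\dots,\rho\}^h$ and increases lexicographically with each switch. Hence there are only finitely many records.

**Lemma 5.** *Let $B$ be admissible after a record of length $T$, with $|B|<q$. If every level outside $B$ has age $\rho$, then $T\ge\rho^{h/2}$.*

**Proof.** Put $B_{T+1}=B$. There are $T+1$ *moments*, one before each switch and one at the end. At moment $\tau$, call the levels in $B_\tau$ blocked.

Consider an interval of moments within which all switches are on levels greater than $i$. Suppose that:

- the levels greater than $i$ have age 0 at its first moment;
- each of them is blocked or has age $\rho$ at its last moment;
- at most $z$ of them are blocked at any of its moments.

We claim that the interval has at least $\rho^{h-i-z}$ moments. This is clear for $i=h$, and we proceed by downward induction on $i$.

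The switches on level $i+1$ cut the interval into subintervals. Each satisfies the assumptions for $i+1$, because a switch resets the ages of all larger levels and is made only when none of them is available.

**Case 1:** There are $\rho$ switches on level $i+1$. Then there are $\rho+1$ subintervals, each with at least $\rho^{h-i-1-z}$ moments.

**Case 2:** There are fewer. Then level $i+1$ is blocked at the last moment. A level can become blocked only through a switch on that level, so it is blocked throughout the last subinterval. In that subinterval at most $z-1$ of the levels greater than $i+1$ are blocked. It therefore has at least $\rho^{h-(i+1)-(z-1)}$ moments.

This proves the claim. Taking $i=0$ and $z=q-1$ gives $T+1\ge\rho^{h/2+1}$. ∎

We say that $\Phi$ *rewards switches* if, for all $x,v,g$ as in lemma 4, there are a rearrangement $x'$ and an event of probability $\alpha\ge1/4$ that satisfy properties a and b together with

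$$E\Phi(x')\ge E\Phi(x)+\alpha/2-3/\rho. \tag{3.5}$$

**Lemma 6.** *A resamplable function $\Phi$ that rewards switches has range at least $\rho^{h/2}/32$.*

**Proof.** Say that an input $x$ *fits* a record if:

- every internal node of its path is clean or has a leader;
- the load of each such node is at most $2m\rho$ times the age of its level;
- its set $B(x)$ of blocked levels is admissible.

Let $\mathrm{on}(x)$ be the number of counters on the path of $x$ that are on. Consider all joint distributions of a record and an input fitting it in which every part of the input is uniform. Among them choose one that maximizes

$$E\left[\Phi(x)-\frac18\left(T+\frac{\mathrm{on}(x)}m\right)\right], \tag{3.6}$$

where $T$ is the length of the record.

These distributions form a compact set. To see that it is nonempty, pair the digits of each counter, and let each pair be uniform subject to having sum $\rho-1$, independently of the other pairs. Choose $a$ and $b$ uniformly. Then all counters are off, so the input fits the empty record. This also shows that the maximum is at least $\min\Phi$.

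Suppose that the range of $\Phi$ is less than $\rho^{h/2}/32$. Then $ET\le\rho^{h/2}/4$, so $T<\rho^{h/2}$ with probability at least $1/2$. We assign a *type* to each outcome with $T<\rho^{h/2}$.

If $|B(x)|\ge q$, the type specifies the path, $q$ blocked levels, and two stale counters on each of these levels. Otherwise, by lemma 5, there is a largest unblocked level $j$ of age less than $\rho$. The type then specifies the path, the level $j$, a group $g$ on that level as in lemma 4, and the value $f(x)$.

The number of types is at most

$$(m+1)^h\bigl((1+49m^2)^h+14h\bigr)\le m^{4h}/2\le2^{d-1}.$$

So some type has probability at least $2^{-d}$, and conditioned on it the input is $d$-dense. We improve expression 3.6 on this event.

**Case 1:** The type specifies stale counters. Apply lemma 3 and keep the record. The new input fits it. The quantity $\mathrm{on}(x)$ never increases, and it decreases with probability at least $1/2$. The conditional value of expression 3.6 rises by at least $1/(16m)-1/\rho>0$.

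**Case 2:** The type specifies a level $j$ and a group $g$. Apply the rearrangement in equation 3.5. On $\mathcal S$, append $(j,B(x))$ to the record, where $x$ is the old input. Outside $\mathcal S$, keep the record.

Outside $\mathcal S$, the path, its loads, and its counters that are on have not changed. On $\mathcal S$, the nodes of the path on levels smaller than $j$ have not changed, and the internal nodes on larger levels are clean. The node on level $j$ has a leader and at most $m$ additional counters that are on, and its load has grown by at most $2m\rho$. So the new input fits the new record. The quantity $T+\mathrm{on}(x)/m$ grows by at most 2 on $\mathcal S$ and is unchanged elsewhere. The conditional value of expression 3.6 rises by at least $\alpha/2-3/\rho-\alpha/4>0$.

In both cases all parts remain uniform, which contradicts maximality. ∎

We can now finish the proof of theorem 1. Suppose that a threshold decision list of length $N\le\rho^{h/20}$ computes $f$. Let $\Phi(x)$ be $N$ minus the index of $x$. For $y\in\{0,1\}$ put

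$$\Phi_y(x)=\Phi(x)-\tfrac12\mathbf 1[f(x)\ne y].$$

The index determines $f$, and different indices differ by at least 1. Hence $\Phi$, $\Phi_0$, and $\Phi_1$ are all nonincreasing functions of the index with range at most $N$. By lemma 2 they are resamplable.

Given $x,v,g$ as in lemma 4, apply that lemma to $\Phi_y$, where $y$ is the constant value of $f(x)$. Properties c and e give

$$E\Phi(x')\ge E\Phi_y(x')+\alpha/2\ge E\Phi(x)+\alpha/2-3/\rho .$$

So $\Phi$ rewards switches, and lemma 6 gives $N\ge\rho^{h/2}/32$, a contradiction.

Every threshold decision list for $f$ therefore has length greater than $\rho^{h/20}$. Equation 3.1 follows from lemma 1 and equation 2.1. ∎

## 4 On the Depth Needed to Simulate Circuits with Low Entropy

Depth 2 is known to be insufficient when the *output* gate has polynomial weights. There is a short decision list of conjunctions that has no polynomial size circuit of this kind (Buhrman, Vereshchagin, & de Wolf, 2007, combined with Goldmann, Håstad, & Razborov, 1992; see Chattopadhyay et al., 2019). That example becomes easy as soon as the output gate may have large weights. The function $f$ does not.

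**Theorem 2.** *Let $C'$ be a threshold circuit of depth 2 that computes $f$, and suppose that its first-layer weights are integers of absolute value at most $w$, where $w\ge1$. The output gate may have arbitrary real weights and may read the circuit inputs. Then*

$$size(C')\cdot w\ge n^{\Omega(\log n/\log\log n)} .$$

**Proof of Theorem 2.** We apply lemma 6 to the logarithm of the absolute value of the weighted sum at the output gate. Lemma 7 shows that this function is resamplable, and lemma 8 supplies the reward for a switch.

Rescaling a matrix of low rank is also the central idea of Forster's (2002) bound. Here we need Sinkhorn's (1967) theorem: the rows and columns of a positive matrix can be multiplied by positive numbers so as to obtain any prescribed positive row and column sums with equal totals.

**Lemma 7.** *Let $P$ be a nowhere zero function on the inputs whose matrix has rank at most $2^t$ for every splitting of the variables. Then $\Phi=(\log|P|)/K$ is resamplable.*

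**Proof.** Let $\mu,\nu$ be the given marginals, and restrict the matrix to their supports. By Sinkhorn's theorem, we can rescale its rows and columns to obtain a matrix $R$ such that

$$\pi'(U,V)=R(U,V)^2\mu(U)\nu(V)$$

is a distribution with marginals $\mu,\nu$.

Take a singular value decomposition $R=\sum_is_i\varphi_i(U)\psi_i(V)$, with the $\varphi_i$ orthonormal in $L^2(\mu)$ and the $\psi_i$ orthonormal in $L^2(\nu)$. It has at most $2^t$ terms, and $\sum_is_i^2=1$. For any distribution $\pi$ with marginals $\mu,\nu$, the Cauchy–Schwarz inequality gives

$$E_\pi|R|\le\sum_is_i\le2^{t/2},\qquad\text{and hence}\qquad E_\pi\log|R|\le t/2 .$$

Under $\pi'$ we have $I(U;V)=2E_{\pi'}\log|R|$. So this information is at most $t$, and $E_{\pi'}\log|R|\ge0$. The scaling factors contribute equally to expectations under $\pi$ and $\pi'$. Thus passing from $\pi$ to $\pi'$ lowers $E\Phi$ by at most $t/(2K)\le\eta$. ∎

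The next proof adapts Beigel's (1994) doubling argument for the ODD-MAX-BIT function. Chattopadhyay and Mande (2018) used decision lists of equalities in a related way to bound sign rank.

**Lemma 8.** *Fix $g_0\in G$. For $z\in G^M$, let $J(z)$ be the largest $i$ with $z_i=g_0$, or 0 if there is none. Let $P(a,b)$ have rank at most $2^t$ and satisfy $(-1)^{J(a\oplus b)}P(a,b)>0$. Let $\pi$ be a distribution on pairs with $J(a\oplus b)=0$. Then some distribution $\pi'$ with the same marginals satisfies*

$$E_{\pi'}\log|P|\ge E_\pi\log|P|+K-t/2-D(\pi\|\mathrm{unif}),$$

*where $\mathrm{unif}$ is uniform on $G^M\times G^M$.*

**Proof.** Let $\pi'$ maximize $E\log|P|$ subject to the marginals of $\pi$. By linear programming duality, we can rescale the rows and columns in the supports of these marginals by positive numbers to obtain a matrix $R$ with $|R|\le1$ and $E_{\pi'}\log|R|=0$. Set all other rows and columns of $R$ to zero. The gain of $\pi'$ over $\pi$ is $-E_\pi\log|R|$. Jensen's inequality gives

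$$E_\pi\log|R|\le D(\pi\|\mathrm{unif})+\log E_{\mathrm{unif}}\bigl[|R|\,\mathbf 1[J(a\oplus b)=0]\bigr].$$

Put $p(z)=2^{-t/2}E_aR(a,a\oplus z)$, with $a$ uniform. Then $|p|\le1$ and $(-1)^{J(z)}p(z)\ge0$. It suffices to prove, for uniform $z$, that

$$E[p(z)\mid J(z)=0]\le2^{-K}. \tag{4.1}$$

The Fourier coefficients of $p$ are the diagonal entries of $2^{-t/2}|G|^{-M}R$ in the orthonormal basis of characters. Their absolute values sum to at most the trace norm of this matrix. That norm is at most 1, since $R$ has rank at most $2^t$ and $|R|\le1$.

For $\tau\in[0,1/2]^M$, choose the $z_i$ independently, equal to $g_0$ with probability $\tau_i$ and otherwise uniform on $G\setminus\{g_0\}$. Let $\Gamma(\tau)=Ep(z)$. The left side of equation 4.1 is $\Gamma(0)$. A nontrivial character of $z_i$ has expectation

$$\pm\left(\tau_i-\frac{1-\tau_i}{|G|-1}\right),$$

which is affine in $\tau_i$ and has absolute value at most $1/2$. Dropping the characters that involve more than $K+3$ positions therefore approximates $\Gamma$ within $2^{-K-3}$ by a polynomial of degree at most $K+3$.

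Suppose that $\Gamma(0)>2^{-K}$. Divide the positions into $K$ consecutive blocks of length $2l$, where $l=100K^2$. For $j=0,\dots,K$, we construct a vector $\tau$ supported on the first $j$ blocks with $(-1)^j\Gamma(\tau)\ge2^j\Gamma(0)$. For $j=K$ this contradicts $|\Gamma|\le1$.

Start with $\tau=0$. Given $\tau$ for some $j<K$, put $y=(-1)^j\Gamma(\tau)$. Assign a common value $s\in[0,1/2]$ to the $l$ positions in block $j+1$ whose parity is that of $j+1$. Let $\gamma(s)$ be the resulting value of $(-1)^j\Gamma$.

If one of these positions receives $g_0$, then $(-1)^jp(z)\le0$. If none does, then $z$ is distributed as it is for $s=0$. Thus

$$\gamma(0)=y,\qquad \gamma(s)\le(1-s)^ly .$$

Assume that $\gamma>-2y$ throughout $[0,1/2]$. Its approximating polynomial has error at most $y/8$, so it is bounded by $3y$ in absolute value on this interval. By Markov's inequality for polynomials, its derivative is bounded by $12(K+3)^2y$. But $\gamma(1/l)\le y/2$, so the polynomial drops by at least $y/4$ between 0 and $1/l$. This gives $l\le48(K+3)^2$, which is false. Hence $\gamma(s)\le-2y$ for some $s$, and this completes the induction. ∎

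We now finish the proof of theorem 2. Let $s=size(C')$, and suppose that $sw\le\rho^{h/9}$. The output gate has at most $s+n$ inputs, so it can be given integer weights with $O((s+n)\log(s+n))$ bits (Muroga, 1971). We thus obtain an integer linear combination $P$ of first-layer outputs, circuit inputs, and the constant 1 that is positive where $f=0$ and negative where $f=1$. The function $\Phi=(\log|P|)/K$ has range $O((s+n)\log(s+n))$, which is less than $\rho^{h/2}/32$.

For any splitting of the variables, the matrix of a first-layer gate has at most $2nw+1$ different rows. The circuit inputs and the constant together contribute rank at most 2. Hence $P$ has rank at most $3nsw\le\rho^{h/8}=2^t$, and $\Phi$ is resamplable by lemma 7.

To see that $\Phi$ rewards switches, first apply lemma 4. Let $Z$ consist of all counter bits of $x'$ and the indicator of $\mathcal S$. For each value $\zeta$ of $Z$, let $D_\zeta$ be the relative entropy from uniform of $(a',b')$ given $Z=\zeta$. By property d,

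$$\sum_\zeta\Pr[Z=\zeta]D_\zeta=2M\log|G|-H(a',b'\mid Z)\le2d+t+n_0+1 .$$

A value $\zeta$ that belongs to $\mathcal S$ fixes the leaf, and $J(x')=0$ by property c. With the counters fixed according to $\zeta$, either $P$ or $-P$ satisfies the assumptions of lemma 8. For each such $\zeta$, redraw $(a',b')$ as that lemma provides. This is a rearrangement that changes no counter, so properties a and b still hold. It raises $E\Phi$ by at least

$$\frac{\alpha(K-t/2)-(2d+t+n_0+1)}K\ge\frac\alpha2,$$

because $\alpha\ge1/4$, $K=\rho^{12}$, and $n_0\le14\rho^{11}$. With property e this gives equation 3.5, and we have contradicted lemma 6. Hence $sw>\rho^{h/9}$, and the theorem follows from equation 2.1. ∎

## 5 Matching Simulations for Circuits with Polynomial Weights

We include the following simulation to show that the factor $\log\log n$ in theorems 1 and 2 cannot be removed for circuits with polynomial weights. Its first step is a sweep of the kind that converts min-plus threshold functions into decision lists (DiCicco, Podolskii, & Reichman, 2024).

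**Theorem 3.** *Let $C$ be a polynomial size threshold circuit with polynomial weights and $H_{\max}(C)=O(\log n)$. Then $C$ is equivalent to a polynomial size threshold circuit with polynomial weights and maximal energy $O(\log n/\log\log n)$. It is also equivalent to a threshold circuit of depth 2 whose size and integer first-layer weights are bounded by $n^{O(\log n/\log\log n)}$.*

**Proof.** Evaluating the gates in topological order gives a threshold decision tree with polynomially many leaves (lemma 1 of Uchizawa et al., 2006). Write its tests as $\ell_v>0$, where $\ell_v$ has integer coefficients, takes only odd values, and satisfies $|\ell_v|\le W=n^{O(1)}$. Put $r=\lceil\log n\rceil$.

Suppose that the computation has reached a node $u$ with $L_u$ leaves below it. Call a node in the subtree of $u$ *heavy* if it has more than $L_u/r$ leaves below it. Fewer than $r$ nodes have two heavy children. Let $S$ be the set of these nodes.

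A first list has the tests $\sum_{v\in S}z_v\ell_v\ge c$, for $c=rW,\dots,0$ and, within each $c$, for all $z\in\{-1,1\}^S$. Its first true test has $c=\sum_{v\in S}|\ell_v|$, and $z$ is then the vector of signs of the $\ell_v$. These signs select a maximal path of heavy nodes starting at $u$. Extend this path by one child unless it ends at a leaf.

A second list, which depends on $u$ and $z$, finds the first place at which the computation leaves this path, or else reports its end. The computation cannot leave at a node in $S$. So the node found is a leaf or has at most $L_u/r$ leaves below it.

Building these lists for every $u$ gives an acyclic network of polynomially many lists, with polynomial lengths and weights. Each computation visits $O(\log n/\log\log n)$ of them.

For the first claim, use one gate for each entry. With polynomial weights it can be made to fire exactly when an entry leading to its list has fired, no earlier entry of its list has fired, and its test is true. For the initial list the first condition is omitted. One gate fires in each visited list, and an OR gate gives the output.

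For the second claim, flatten the network from the bottom up. Suppose that an entry with test $\ell\ge0$ leads to a flattened list whose forms $\psi$ satisfy $|\psi|<\Lambda$. Replace the entry by copies of that list with tests $\psi+\Lambda(\ell-c)\ge0$, for $c=\max\ell,\dots,0$. As in lemma 1, this preserves the function. Each stage multiplies lengths and weights by a polynomial. We end with one list whose length $N$ and weights are bounded by $n^{O(\log n/\log\log n)}$. Put its tests on the first layer, and give the $i$th test the output weight $\pm2^{N-i}$ according to its output value. ∎

**Remark 2.** Suppose in addition that only the first layer of $C$ reads the circuit inputs. Then one list of the first kind suffices, with $S$ the whole first layer and $z$ ranging over the polynomially many sign vectors that occur. Such a circuit can therefore be simulated in polynomial size with energy 2, and also with depth 2 and polynomial first-layer weights. Any example with polynomial weights for theorems 1 and 2 must feed circuit inputs to deeper gates, as ours does.

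## 6 Discussion

For polynomial size circuits with polynomial weights and entropy $O(\log n)$, the maximal energy needed by a polynomial size simulation is $\Theta(\log n/\log\log n)$ in the worst case. For a simulation in depth 2, the product of size and largest first-layer weight is $n^{\Theta(\log n/\log\log n)}$ in the worst case. One function shows both lower bounds. Its essential feature is that early decisions determine which inputs are examined later. This selection of pathways is the mechanism by which Uchizawa et al. (2006) obtained sparse activity, and our results limit how far a long sequence of such selections can be compressed.

Three cases are not settled here. First, theorem 1 concerns maximal energy. The distributions in its proof depend on the simulating circuit, so it gives no lower bound on expected energy under a fixed distribution. Second, if the given circuit has unrestricted weights, a factor $\log\log n$ remains between theorem 1 and the upper bound $O(\log n)$. Third, theorem 2 does not exclude polynomial size in depth 2 when both layers have unrestricted weights. Such simulations exist for threshold decision trees of constant rank (Dahiya et al., 2023). To rule them out for $f$ by our method, one would need a substitute for lemma 7 that allows first-layer gates of large rank.
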